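\documentclass[11pt,a4paper]{article}
\usepackage{amssymb,amsmath,amsthm}
\usepackage{fullpage}
\usepackage{times}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}

\newcommand{\one}[1]{\mathbf{1}\{#1\}}
\newcommand{\E}[1]{\mathbb{E}\left[ #1 \right]}
\newcommand{\bigO}{\mathcal{O}}

\title{\bf A short analysis of Borda for aggregating\\partial rankings in peer grading}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In ordinal peer grading, every student ranks $k$ papers written by her classmates, and these partial rankings are merged into a ranking of the whole class. Caragiannis, Krimpas, and Voudouris used martingales to prove that, with perfect graders, Borda's rule orders an expected $1-\bigO(1/\sqrt{k})$ fraction of all pairs correctly, and a $1-\bigO(1/k)$ fraction if no two papers meet twice. We prove their theorem with two short steps: a count of midpoints, and a second-moment identity that uses only the relative order of three papers. Both cases follow from the same calculation, which gives the fractions $1-2/\sqrt{k}$ and $1-2/k$ and needs no assumption on the size of the class.
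\end{abstract}

\section{Introduction}\label{sec:intro}
A massive online course has far more students than its staff can grade. {\em Ordinal peer grading} passes the task to the students. Each of them ranks a bundle of $k$ papers, each paper is placed in $k$ bundles, and an aggregation rule turns the answers into one ranking. A natural choice is Borda's rule, which sorts the papers by the points they collect for their positions in the bundles. How much of the true ranking does it recover when $k$ is tiny compared to the number $n$ of students?

Caragiannis, Krimpas, and Voudouris \cite{CKV15} answered this question for graders who make no mistakes. Fix any system of bundles and place the papers in it by a random permutation. Their main theorem says that the expected fraction of pairs that Borda gets wrong is $\bigO(1/\sqrt{k})$, and is $\bigO(1/k)$ when no two papers share more than one bundle. The proof considers the score difference of two papers, conditioned on their locations. It builds a Doob martingale, bounds its increments under sampling without replacement, applies the Azuma--Hoeffding inequality, and sums the resulting tails through a Gaussian integral. A separate argument controls the joint neighbourhoods of pairs of papers. Later work by the same authors \cite{CKV16} avoids the dependencies by passing to an infinite population; see also the survey \cite{C17}.

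The closest work to ours is that of Pananjady et al.~\cite{PMM+20}, who rank randomly placed items from noisy comparisons along the edges of a fixed simple graph. For a fixed noise level, they show that sorting by the fraction of comparisons won misorders $\bigO(n\sum_v d_v^{-1/2})$ pairs in expectation, where the $d_v$ are the degrees (Theorem 2 in the arXiv version). With no noise and $d_v=k(k-1)$, this implies the $\bigO(1/k)$ case above. Their statement does not cover the general case, where a pair may be compared many times. As we recall their argument, it passes from misordered pairs to rank displacements by the Diaconis--Graham inequality \cite{DG77}, and from displacements to errors of individual scores by a rearrangement inequality; it then applies tail bounds for sampling without replacement. A reduction of this kind also appears in Coppersmith, Fleischer, and Rudra \cite{CFR06}. We owe to these papers the plan of looking at one score at a time.

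Our contribution is a proof, given in Section \ref{sec:borda}, that needs none of these tools. First, a pair can be misordered only if one of its two scores errs as far as the midpoint of the two true values. Counting midpoints gives the known reduction to score errors in a single step. Second, the mean squared error of a score is determined exactly by two facts: a paper beats one given paper with probability $1/2$, and two given papers with probability $1/3$. This is the classical way to compute the variance of rank statistics such as that of Mann and Whitney \cite{MW47}. The point here is to apply it to the {\em difference} between the score and the true rank, where the terms that express dependence cancel. There is no conditioning and no tail bound, and repeated comparisons cost no extra work. The only outside fact used is that $\E{|Z|}^2\leq \E{Z^2}$. The constants $48\sqrt{2\pi}$ and $16\sqrt{3\pi}$ of \cite{CKV15} both become $2$, and the assumption $n\geq 3k(k-1)+2$ made there disappears. Section \ref{sec:prelim} describes the model, and Section \ref{sec:discussion} records some by-products.

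\section{Problem statement and notation}\label{sec:prelim}
We work in the model of \cite{CKV15}. There are $n$ {\em elements} (the papers) and a strict ranking of them, the {\em ground truth}. An $(n,k)$-{\em bundle graph} is a $k$-regular bipartite graph $G=(U,V,E)$ with $|U|=|V|=n$. The neighbourhood of a node of $V$ is called a {\em bundle}. The elements are assigned to the nodes of $U$ by a uniformly random bijection. We identify each node of $U$ with its element, so that $G$ is fixed and the ground truth is a uniformly random ranking $\succ$ of $U$. Here, $u\succ z$ means that $u$ is better than $z$.

For distinct $u,z\in U$, let $\lambda_{u,z}$ be the number of bundles that contain both, and let $\lambda$ be the largest of these numbers. We always have $\lambda\leq k$. If $G$ has girth at least $6$, then $\lambda=1$, because two elements with two common bundles form a $4$-cycle. Each of the $k$ bundles of $u$ has $k-1$ other members, so $\sum_{z\neq u}\lambda_{u,z}=k(k-1)$.

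Every bundle is ranked by a grader. Grading is {\em perfect} if all these partial rankings agree with $\succ$. {\em Borda} awards $k,k-1,\dots,1$ points to the members of each bundle, from first to last, and sorts the elements by their total scores. In other words, an element earns from each of its bundles one point, plus one for each member ranked below it. With perfect grading, the score of $u$ is therefore
$$B_u=k+\sum_{z\neq u}\lambda_{u,z}\one{u\succ z}.$$
A pair $u\succ v$ is {\em correctly recovered} if $B_u>B_v$, and is {\em wrong} otherwise. Since ties count as wrong, our bounds hold for every tie-breaking rule. We denote by $F$ the fraction of the $\binom{n}{2}$ pairs that are wrong.

\section{Analysis of Borda}\label{sec:borda}
This section proves the main theorem of \cite{CKV15} in the following explicit form.

\begin{theorem}\label{thm:main}
Let $G$ be any $(n,k)$-bundle graph with $k\geq 3$. With perfect grading, Borda correctly recovers an expected fraction of at least $1-2\sqrt{\lambda}/k$ of all pairs. In particular, this fraction is at least $1-2/k$ if $G$ has girth at least $6$, and at least $1-2/\sqrt{k}$ for every $G$.
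\end{theorem}

We compare the fraction $x_u$ of the other elements that $u$ beats with the fraction $y_u$ of its comparisons within bundles that it wins. Writing $p_{u,z}=\frac{\lambda_{u,z}}{k(k-1)}$, so that $\sum_{z\neq u}p_{u,z}=1$, these are
$$x_u=\sum_{z\neq u}\frac{1}{n-1}\one{u\succ z}
\qquad\mbox{and}\qquad
y_u=\frac{B_u-k}{k(k-1)}=\sum_{z\neq u}p_{u,z}\one{u\succ z}.$$
The ground truth sorts the elements by $x$, which takes each of the values $0,\frac{1}{n-1},\dots,1$ exactly once, and Borda sorts them by $y$. The first lemma says that few pairs are wrong when $y$ is close to $x$.

\begin{lemma}\label{lem:count}
For every ranking $\succ$, we have $F\leq\frac{4}{n}\sum_{u\in U}|y_u-x_u|$.
\end{lemma}

\begin{proof}
Let $I_u$ be the closed interval with endpoints $x_u$ and $y_u$. Consider a wrong pair, with $x_u>x_v$ and $y_u\leq y_v$, and its midpoint $m=(x_u+x_v)/2$. We cannot have $y_u>m>y_v$, so $m\in I_u$ or $m\in I_v$. Charge the pair to a member whose interval contains $m$.

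The midpoints of the pairs that contain a given $u$ are distinct, and differ from $x_u$ by nonzero integer multiples of $\frac{1}{2(n-1)}$. Hence $u$ is charged at most $2(n-1)|y_u-x_u|$ times. Sum over $u$ and divide by $\binom{n}{2}$.
\end{proof}

The second lemma computes how close $y$ is to $x$.

\begin{lemma}\label{lem:moment}
For every $u\in U$, we have $\E{(y_u-x_u)^2}=\frac16\left(\sum_{z\neq u}p_{u,z}^2-\frac{1}{n-1}\right)$.
\end{lemma}

\begin{proof}
All sums run over $U\setminus\{u\}$. We have $y_u-x_u=\sum_z c_z\one{u\succ z}$, where the coefficients $c_z=p_{u,z}-\frac{1}{n-1}$ add up to zero. By symmetry, $u$ is the better of $u,z$ with probability $1/2$ and, for $z\neq z'$, the best of $u,z,z'$ with probability $1/3$. Thus,
$$\E{(y_u-x_u)^2}=\frac12\sum_z c_z^2+\frac13\sum_{z}\sum_{z'\neq z}c_zc_{z'}
=\frac16\sum_z c_z^2+\frac13\Big(\sum_z c_z\Big)^2.$$
The last term is zero, and $\sum_z c_z^2=\sum_z p_{u,z}^2-\frac{2}{n-1}+\frac{1}{n-1}$.
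\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:main}]
Since $\sum_z p_{u,z}=1$ and $k\geq3$, we have $\sum_z p_{u,z}^2\leq\max_z p_{u,z}\leq\frac{\lambda}{k(k-1)}\leq\frac{3\lambda}{2k^2}$. By Lemmas \ref{lem:count} and \ref{lem:moment},
\[
\E{F}\leq\frac4n\sum_{u\in U}\sqrt{\E{(y_u-x_u)^2}}\leq 4\sqrt{\frac16\cdot\frac{3\lambda}{2k^2}}=\frac{2\sqrt{\lambda}}{k}.\qedhere
\]
\end{proof}

\section{Discussion}\label{sec:discussion}
We close with three consequences of the two lemmas, none of which is needed for Theorem \ref{thm:main}.

First, the girth condition can be relaxed. With $Q_u=\sum_{z\neq u}\lambda_{u,z}^2$, the lemmas give
\begin{equation}\label{eq:refined}
\E{F}\leq\frac{\sqrt{8/3}}{k(k-1)}\cdot\frac1n\sum_{u\in U}\sqrt{Q_u}.
\end{equation}
The number of $4$-cycles in $G$ is $C=\sum_{\{u,z\}}\binom{\lambda_{u,z}}{2}$, so the average of the $Q_u$ is $k(k-1)+4C/n$. By concavity of the square root, $\E{F}=\bigO(1/k)$ whenever $C=\bigO(nk^2)$.

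Second, the short proof also implies the finer, graph-dependent estimate that is established inside the proof in \cite{CKV15}. That estimate is $\E{F}\leq\sqrt{2\pi}\,\frac{k-1}{k(k-2)^2}\,\eta(G)$, where $\eta(G)$ is the average of $\sqrt{\theta_{u,v}}$ over ordered pairs of distinct elements and $\theta_{u,v}=4\sum_{z\neq u,v}(\lambda_{u,z}+\lambda_{v,z})^2$. Now,
$$\sqrt{\theta_{u,v}}\geq2\sqrt{Q_u-\lambda_{u,v}^2}\geq \frac{2(Q_u-\lambda_{u,v}^2)}{\sqrt{Q_u}},$$
and the average of the right-hand side over $v\neq u$ is $2\frac{n-2}{n-1}\sqrt{Q_u}\geq\sqrt{Q_u}$. So (\ref{eq:refined}) yields the smaller bound $\E{F}\leq\frac{\sqrt{8/3}}{k(k-1)}\,\eta(G)$.

Third, the argument tolerates imperfect graders, whose analysis was left for future work in \cite{CKV15}. Suppose that the graders reverse an expected fraction $\varepsilon$ of the $n\binom{k}{2}$ comparisons within bundles, in any manner. Each reversal changes two Borda scores by one, so the new normalized scores $y'$ satisfy $\E{\sum_u|y'_u-y_u|}\leq\varepsilon n$. The proof of Lemma \ref{lem:count} works for arbitrary scores. Applying it to $y'$ and using the triangle inequality gives
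$$\E{F}\leq\frac{2\sqrt{\lambda}}{k}+4\varepsilon.$$

For example, in the Mallows model \cite{M57} used in the experiments of \cite{CKV15}, a grader of quality $q\in(1/2,1]$ returns a ranking with $t$ reversals with probability proportional to $\phi^t$, where $\phi=(1-q)/q$. Encode a ranking of the bundle by the numbers $t_j\in\{0,\dots,j-1\}$, $j=2,\dots,k$, of better members that it places below the $j$-th best one. This encoding is a bijection with $t=\sum_j t_j$, so each $t_j$ is a truncated geometric variable, of mean at most $\frac{\phi}{1-\phi}=\frac{1-q}{2q-1}$. If all qualities are at least some constant $q_0>1/2$, it follows that $\varepsilon\leq\frac{2(1-q_0)}{(2q_0-1)k}$, and both guarantees $1-\bigO(1/k)$ and $1-\bigO(1/\sqrt{k})$ remain valid.

\end{document}
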